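# Dominance Instead of Duality: A Short Proof that Robust Decisions Become Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coverage guarantee, together with whatever else a decision maker knows, determines a set of distributions against which she can minimize worst-case expected loss. The main theorem of Erol and Vohra [2026] says that her rule becomes Bayesian in the limit as this set shrinks to the true distribution. We prove the theorem in full by one dominance comparison. The proof uses no minimax theorem and no compactness argument. It also gives more: below an explicit and sharp threshold of ambiguity, every minimax rule is exactly a Bayes rule. We add short, self-contained proofs of the same paper's rationalizability theorems, in which a known least-squares argument replaces network flows and the Farkas lemma.

**Keywords:** ambiguity sets, dominance, minimax decisions, confidence sets, conformal prediction

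**JEL Codes:** D81; C44; C11.

## 1 Introduction

A cautious decision maker will not use an action if some other action does strictly better under every distribution she entertains. Suppose she observes a feature $f$ and must act without knowing the state $i$. An analyst supplies sets of states with a coverage guarantee. The guarantee and her other information confine the joint distribution of $(i,f)$ to an *ambiguity set*, and she picks the rule whose worst-case expected loss over that set is least.

Erol and Vohra [2026] ask two questions about her. The first is whether the reported sets are *rationalizable*, meaning that some joint distribution agrees with both the guarantee and the observed marginals. Their Theorems 4.1 and 5.1 answer it. The second is what happens as her information accumulates. The answer is their Theorem 7.1, which they designate as their main result. Her minimax value and her true expected loss both converge to the Bayes value, and her rule converges to the Bayes rule when that rule is unique.

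This note gives a simpler proof of the main result. An action that is strictly worse than another under the true distribution remains strictly worse under all nearby distributions. Once the ambiguity set is small, she therefore never uses it. There are finitely many actions and features, so from some point on her rule *is* a Bayes rule, and the three convergence claims follow at once.

We treat the first question as well, so that neither answer depends on a duality theorem. There the technique is borrowed, and our contribution is only its application.

Section 2 reviews earlier arguments and Section 3 fixes notation. Sections 4 and 5 concern rationalizability. Section 6 proves the main theorem and can be read directly after Section 3.

## 2 Related Literature

### Convergence of robust decisions

The proof in Erol and Vohra [2026] has three stages. It exchanges minimum and maximum by the minimax theorem. It then uses Lipschitz continuity of the Bayes value to obtain convergence of values and losses. Finally, it uses compactness to pass from nearly optimal losses to nearly optimal rules. We know of no other written proof of their theorem as a whole.

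Convergence under shrinking ambiguity is also studied in far more general models; see Sun and Xu [2016] and Decore et al. [2026]. The shortest argument we know for the values bounds the minimax value below by the Bayes value and above by the worst-case loss of a Bayes rule. It appears, for example, in the proof of Theorem 2.17 of Decore et al. [2026]. This avoids the minimax theorem, but convergence of the rules still needs a separate argument. We reverse the order and identify the rule first, after which no second argument is needed. Section 6.1 makes the comparison explicit.

### Dominance and finite convergence

That a minimax decision cannot be uniformly improved over the ambiguity set is an old observation. In the language of imprecise probability, $\Gamma$-maximin decisions are maximal [Troffaes, 2007, Theorem 1]. That an approximate piecewise linear problem can have exactly optimal solutions is also known. Shapiro and Homem-de-Mello [2000] show this for sample average approximations with finitely many scenarios. These are the closest antecedents of our proof, although it invokes neither result.

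### Couplings and load balancing

The rationalizability theorems are forms of the supply–demand theorem of Gale [1957] and of the finite case of Strassen [1965]. Koperberg [2022] gives combinatorial proofs of the latter, and his Proposition 6 is the conformal characterization in different notation. Citing these results would only relocate the work, so we prove what we need.

Our Lemma 4.1 is the load-balancing argument of Hajek [1990], with loads measured relative to the state marginal. The use of the overloaded set as a certificate can be found in Anantharam and Salez [2016, Proposition 7.1] and, for hypergraphs, in Delgosha and Anantharam [2017, Proposition 11]. We claim no novelty for the lemma.

## 3 Model of Information and Decisions

The sets of states $S$, features $F$ and actions $A$ are finite and non-empty. Write $\Delta(Z)$ for the probability distributions on a finite set $Z$, and $w(T)=\sum_{z\in T}w_z$ for the mass that a vector $w$ gives to a set $T$. Fix $\alpha\in(0,1)$.

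**Information.** The analyst reports confidence sets $C_f\subseteq S$ or conformal sets $K_f\subseteq S$. For $T\subseteq F$ put $C_T=\bigcup_{f\in T}C_f$, and likewise for other families of sets. The respective guarantees on a joint distribution $x\in\Delta(S\times F)$ are

$$\sum_{i\in C_f}x(i,f)\ge(1-\alpha)\sum_{i\in S}x(i,f)\quad\forall f\in F, \tag{1}$$

$$\sum_{f\in F}\sum_{i\in K_f}x(i,f)\ge 1-\alpha. \tag{2}$$

Given $\pi\in\Delta(S)$ and $p\in\Delta(F)$, the reported sets are *rationalizable* if their guarantee holds for some $x$ with state marginal $\pi$ and feature marginal $p$.

At stage $t$ the decision maker holds the guarantee $I_C$ and further information $I_t$, which consists of lower bounds on the probabilities of events. Her ambiguity set $X_t=X(I_t\cup I_C)$ is the set of all $x\in\Delta(S\times F)$ that satisfy both. The true distribution is $x^*$, and

$$d_t=\max_{x\in X_t}\|x-x^*\|_1 .$$

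**Decisions.** Action $a$ in state $i$ incurs loss $L(i,a)\in[0,1]$. A rule $q$ plays $a$ at $f$ with probability $q_{fa}$. Its expected loss under $x$ is

$$\phi(x,q)=\sum_{f\in F}\sum_{a\in A}q_{fa}\,\ell_f(x,a),\qquad\text{where}\quad \ell_f(x,a)=\sum_{i\in S}L(i,a)\,x(i,f). \tag{3}$$

Let

$$V_t=\min_q\max_{x\in X_t}\phi(x,q),\qquad V^*=\min_q\phi(x^*,q).$$

A rule attaining $V_t$ is *minimax*; Erol and Vohra call it rationalizable-as-if. A rule attaining $V^*$ is a *Bayes rule*. The *as-if* rule [Manski, 2021] plays at each $f$ a fixed action minimizing the largest loss over the reported set.

Call $a$ a *Bayes action* at $f$ if it minimizes $\ell_f(x^*,\cdot)$. By (3), a rule that uses only Bayes actions is a Bayes rule. Let $\gamma>0$ be the smallest positive number among the finitely many differences $\ell_f(x^*,a)-\ell_f(x^*,b)$, with $\gamma=\infty$ if none is positive.

## 4 Rationalizing Confidence Sets

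**THEOREM 4.1 (Erol and Vohra, Theorem 4.1)** *The sets $\{C_f\}$ are rationalizable if and only if*

$$(1-\alpha)\,p(T)\le\pi(C_T)\quad\forall\,T\subseteq F. \tag{4}$$

The idea is to respect the reported sets and come as close to $\pi$ as they allow. If $\pi$ is missed, the states with too much mass point to a subset at which (4) fails.

**LEMMA 4.1 (Nearest mixture)** *Let $G$ be finite, let $w\in\Delta(G)$, and let $D_g\subseteq S$ be non-empty for each $g\in G$. There are distributions $u_g\in\Delta(S)$ with $u_g(D_g)=1$, and a set $T\subseteq G$, such that $\mu=\sum_g w_gu_g$ satisfies*

$$\sum_{i\in S}(\mu_i-\pi_i)^+\le w(T)-\pi(D_T). \tag{5}$$

*Proof.* Choose the $u_g$ to minimize $\sum_i e_i^2$, where $e=\mu-\pi$. The minimum exists because the $u_g$ range over a product of simplices. Put

$$O=\{i:e_i>0\},\qquad T=\{g:D_g\subseteq O\}.$$

Take $g\notin T$ and $j\in D_g\setminus O$. Suppose $w_gu_g(i)>0$ for some $i\in O$. Moving mass $\epsilon/w_g$ from $i$ to $j$ within $u_g$ changes the objective by $-2\epsilon(e_i-e_j-\epsilon)$. As $e_i>0\ge e_j$, this is negative for small $\epsilon>0$, a contradiction.

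Thus $w_gu_g(O)=0$ for $g\notin T$, while $u_g(O)=1$ for $g\in T$. Hence $\mu(O)=w(T)$, and the left side of (5) equals $w(T)-\pi(O)$. Since $D_T\subseteq O$, (5) follows. ■

*Proof of Theorem 4.1.* A rationalizing $x$ puts mass at least $(1-\alpha)p(T)$ on $C_T\times T$ and mass $\pi(C_T)$ on $C_T\times F$. So (4) is necessary.

Assume (4). If $C_f$ is empty, then (4) gives $p_f=0$, and we set $x(\cdot,f)=0$ and delete $f$. Apply the lemma to $F$ with one dummy index $0$ added:

$$w_f=(1-\alpha)p_f,\quad D_f=C_f,\qquad w_0=\alpha,\quad D_0=S.$$

The right side of (5) is at most zero, by (4) if $0\notin T$ and because $\pi(S)=1$ if $0\in T$. So $\mu\le\pi$, and since both sum to one, $\mu=\pi$. Then

$$x(i,f)=p_f\big[(1-\alpha)u_f(i)+\alpha u_0(i)\big] \tag{6}$$

has feature marginal $p$ and state marginal $\mu=\pi$, and it satisfies (1). ■

**REMARK 1 (Feature-specific levels)** *Replace $\alpha$ by $\alpha_f$ in $w_f$ and in (6), and take $w_0=\sum_f\alpha_fp_f$. The same proof shows that levels $1-\alpha_f\in(0,1)$ are rationalizable exactly when $\sum_{f\in T}(1-\alpha_f)p_f\le\pi(C_T)$ for all $T$. This is Theorem B.1 of Erol and Vohra.*

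## 5 Rationalizing Conformal Sets

**THEOREM 5.1 (Erol and Vohra, Theorem 5.1)** *Non-empty sets $\{K_f\}$ are rationalizable if and only if*

$$1-\alpha\le p(T)+\pi(K_{F\setminus T})\quad\forall\,T\subseteq F. \tag{7}$$

*Proof.* If $i\in K_f$, then $f\in T$ or $i\in K_{F\setminus T}$. The union bound gives necessity.

For sufficiency, pass to complements to write (7) as $p(T)-\pi(K_T)\le\alpha$ for all $T$. Lemma 4.1 with $w=p$ and $D_f=K_f$ then gives $\delta:=\sum_i(\mu_i-\pi_i)^+\le\alpha$.

Start from the array $p_fu_f(i)$. For each state with $\mu_i>\pi_i$, multiply its entries by $\pi_i/\mu_i$. The resulting array $y$ has mass $1-\delta$, all of it on pairs with $i\in K_f$. The shortfalls

$$\rho_i=\pi_i-\sum_f y(i,f),\qquad \sigma_f=p_f-\sum_i y(i,f)$$

are non-negative, and each family sums to $\delta$. If $\delta=0$, take $x=y$. Otherwise take $x(i,f)=y(i,f)+\rho_i\sigma_f/\delta$, the product completion also used in Appendix A of Erol and Vohra. In both cases $x$ has marginals $\pi$ and $p$, and its coverage is at least $1-\delta\ge1-\alpha$. ■

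## 6 From Minimax to Bayes

We now prove the main theorem. Its last sentence is an addition to the original statement.

**THEOREM 6.1 (Erol and Vohra, Theorem 7.1, strengthened)** *Suppose $x^*\in X_t$ for every $t$ and $d_t\to0$. Let $q^t$ be any minimax rule at stage $t$. Then:*

1. *$V_t\to V^*$.*
2. *For each $\epsilon>0$, $\phi(x^*,q^t)\le V^*+\epsilon$ for all large $t$.*
3. *If the Bayes rule $q^*$ is unique, then $q^t\to q^*$.*

*The as-if rule converges to a Bayes rule only if it already is one. Moreover, $q^t$ is exactly a Bayes rule whenever $d_t<\gamma$.*

*Proof.* Fix $t$ with $d_t<\gamma$; all large $t$ qualify. Suppose $a$ is not a Bayes action at $f$, and let $b$ be one. Since $|L(i,a)-L(i,b)|\le1$, every $x\in X_t$ satisfies

$$\ell_f(x,a)-\ell_f(x,b)\;\ge\;\ell_f(x^*,a)-\ell_f(x^*,b)-d_t\;\ge\;\gamma-d_t\;>\;0. \tag{8}$$

Moving the probability $q^t_{fa}$ from $a$ to $b$ therefore lowers the expected loss by at least $q^t_{fa}(\gamma-d_t)$ under every $x\in X_t$. As $q^t$ is minimax, $q^t_{fa}=0$.

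So $q^t$ is a Bayes rule, which gives Parts 2 and 3. Because losses lie in $[0,1]$, each $\phi(x,q^t)$ with $x\in X_t$ is within $d_t$ of $\phi(x^*,q^t)=V^*$. So is their maximum $V_t$, which gives Part 1. The as-if rule does not depend on $t$, so it equals its limit. ■

**REMARK 2 (What the proof uses)** *The only property of $X_t$ used is that it lies within $d_t$ of $x^*$. It need not be convex, and it need not contain $x^*$. Erol and Vohra stress that a fixed state marginal ties the features together, so that the minimax problem cannot be solved one feature at a time. This is no obstacle here. Inequality (8) holds throughout $X_t$, so the worst-case distribution never has to be found.*

### 6.1 Comparison with the Argument through Values

In the present notation, the bounding argument described in Section 2 reads

$$V^*\le\phi(x^*,q^t)\le V_t\le\max_{x\in X_t}\phi(x,q^*)\le V^*+d_t. \tag{9}$$

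For Parts 1 and 2 alone, this is at least as short as our proof. However, (9) says only that $q^t$ is nearly optimal. To reach Part 3 one must prove in addition that a nearly optimal rule is close to $q^*$. The dominance argument removes that stage.

| Proof | Parts 1 and 2 | Further step for Part 3 | Conclusion about $q^t$ |
|---|---|---|---|
| Erol and Vohra | minimax theorem and continuity of the Bayes value | compactness | Bayes in the limit |
| Through (9) | comparison with a Bayes rule | compactness or an error bound | Bayes in the limit |
| This note | dominance, by (8) | none | Bayes for all large $t$ |

### 6.2 An Example in Which the Threshold Binds

The condition $d_t<\gamma$ cannot be relaxed to $d_t\le\gamma$. Let $S=\{1,2\}$, $F=\{f\}$, $C_f=\{1\}$ and $\alpha=\frac12$. There are two actions, with $L(\cdot,a)=(0,1)$ and $L(\cdot,b)=(1,0)$. Fix $s\in(0,\frac12)$ and let $x^*=(\frac12+s,\frac12-s)$. Then $a$ is the only Bayes action and $\gamma=2s$.

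Suppose that at some stage $I_t$ says $x(2,f)\ge\frac12-s$. Together with coverage, this gives

$$X_t=\{(\tfrac12+z,\tfrac12-z):0\le z\le s\},\qquad d_t=2s=\gamma.$$

Playing $a$ with probability $\lambda$ has expected loss $\frac12+(1-2\lambda)z$, whose maximum over $X_t$ is $\frac12+(1-2\lambda)^+s$. Every $\lambda\ge\frac12$ is minimax, but only $\lambda=1$ is Bayes.

## 7 Conclusion

The consistency theorem of Erol and Vohra follows from the fact that finitely many strict inequalities survive a small perturbation. This also strengthens their case for the minimax rule. The decision maker need not learn the joint distribution in order to act as one who knows it. It is enough that her remaining ambiguity be smaller than the cost of her cheapest mistake.

**REMARK 3 (The role of finiteness)** *Finiteness, which the original theorem also assumes, is what makes $\gamma$ positive. With infinitely many actions or features the positive gaps may accumulate at zero. The argument for exact optimality then fails, and (9) is the appropriate tool.*
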